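# When Classification Suffices for PAC RL with Stochastic Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC reinforcement learning with rich observations in the oracle model of Dann et al. (2018), where policies and value functions can only be optimized separately. Their algorithms require deterministic hidden dynamics, and they left the stochastic case open. We give an algorithm for arbitrary stochastic hidden dynamics that needs only the optimal policy and value function to be realizable. Its cost is polynomial in the usual parameters and in the approximate linear dimension of the value class. The policy class needs no structure. In particular, a cost-sensitive classification oracle suffices whenever the optimal state-value function is linear or has bounded kernel norm. The guarantee extends to low-rank MDPs and to POMDPs with reactive value functions. We also prove an unconditional lower bound showing that the dependence on dimension is necessary. For decision trees, low-degree polynomials and one-hidden-layer networks, the two bounds are polynomially related.

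## 1 Introduction

We consider episodic reinforcement learning (RL) in which a few hidden states generate observations from a very large space. The learner has a policy class $\Pi$ containing the optimal policy and a class $\mathcal G$ containing the optimal value function. This is enough statistically, since OLIVE [2] learns from polynomially many trajectories.

Dann et al. [1] asked whether the computation can be reduced to standard optimization over $\Pi$ and over $\mathcal G$. Their algorithm VALOR achieves this when hidden transitions are deterministic. For stochastic transitions, they showed that OLIVE solves NP-hard problems even in tabular MDPs, and that several rules which fit policies and values separately fail. Whether some other algorithm succeeds was their main open question.

We show that the answer depends on the value class. Let $D$ be the dimension of a linear space needed to approximate $\mathcal G$ under a worst-case distribution.

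In Section 4 we present CALOR, which uses only the oracles of [1] and has cost polynomial in $D$. It needs no decoder class, completeness condition, reachability, gap or resets. For linear and kernel value functions, it reduces RL with stochastic hidden dynamics to classification over $\Pi$ in polynomial time. This covers the one case in which [1] identifies a provably efficient implementation of its value oracle. To our knowledge, no such reduction was known even for linear $\mathcal G$.

In Section 5 we show that any value class containing $D$ suitably independent functions forces $D^{\Omega(1)}$ trajectories or classification calls. This holds even if all computation over $\mathcal G$ is free. Thus kernel critics admit oracle-efficient exploration, while one-hidden-layer network critics do not.

## 2 Related Work

Most oracle-efficient algorithms for stochastic hidden dynamics assume a class containing the decoder from observations to hidden states [4, 5, 6]. Those for low-rank MDPs assume a class containing the transition features or model [7, 8]. Such classes describe the dynamics, whereas ours need only contain one policy and one scalar function. A realizable policy class alone is statistically insufficient [3].

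With linear value functions and unrestricted dynamics, RL is hard unless NP = RP [9]. Known efficient algorithms use stronger conditions, such as linear Bellman completeness [10, 11]. The closest in spirit is that of Mhammedi [12], which also uses a classification oracle but requires every policy to have a linear action-value function.

Our structural assumption is pushforward coverability [13, 14], stated for general histories. Under this assumption, RVFS [14] learns from state-value functions. It requires resets, together with either a gap or realizability for all policies.

Golowich, Moitra and Rohatgi [15] proved, under a cryptographic assumption, that a regression oracle is insufficient for a particular decoder class. Our lower bound borrows their idea of making all uninformed behavior look alike. It is unconditional, permits exact classification on arbitrary data, and applies to prescribed value classes. We credit other techniques where we use them.

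## 3 Setting and Background

An episode is a sequence $x_1,a_1,r_1,\dots,x_H,a_H,r_H$. There are $K$ actions. Rewards are nonnegative and sum to at most 1. The observation spaces $\mathcal X_h$ are disjoint and, to simplify notation, countable. We append a dummy observation $x_{H+1}$ on which all value functions vanish.

A policy maps observations to actions, and $V^\pi$ is its expected return. A *roll-in to level $h$* is a randomized procedure for choosing $a_1,\dots,a_{h-1}$. We also use its name for the distribution it induces. We write $\|f\|_\mu=(\mathbf E_\mu f^2)^{1/2}$ and $u_+=\max(u,0)$.

**Assumption 1 (Bottleneck).** For each $h$ there is an unknown $\rho_h:\mathcal X_h\to\mathbb R_{\ge0}$ with $\sum_x\rho_h(x)\le M$ such that $\mathbf P(x_h=x\mid\text{history})\le\rho_h(x)$ for every history and every $x$.

The model of [1] has at most $M$ hidden states per level, with emission distributions $O_s$. It satisfies Assumption 1 with $\rho_h=\sum_sO_s$, whatever the hidden transitions are. The same choice works when observations do not identify the hidden state. For an MDP of rank $M$, one can take the sum of a barycentric spanner of the next-observation distributions.

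### 3.1 Function Classes and Optimization Oracles

We are given a finite policy class $\Pi$ and a class $\mathcal G$ of functions into $[0,1]$.

**Assumption 2 (Realizability).** There are $\pi^\star\in\Pi$ and $g^\star\in\mathcal G$ such that, for every history,
$$\mathbf E\big[r_h+g^\star(x_{h+1})\,\big|\,\text{history},\ x_h,\ a_h=\pi^\star(x_h)\big]=g^\star(x_h).$$

In an MDP this holds when the classes contain the optimal policy and value function, which is the assumption of [1]. We write $V^\star=V^{\pi^\star}=\mathbf E\,g^\star(x_1)$. Our upper bounds never use optimality, so they compete with any policy in $\Pi$ whose value function is in $\mathcal G$.

We use two of the oracles of [1], each with inverse-polynomial accuracy.

- **Cost-sensitive classification (CSC).** Given observations with cost vectors, it returns a policy in $\Pi$ of nearly minimal average cost.
- **Linear programming (LP).** It nearly maximizes a linear combination of evaluations $g(x_i)$ over $g\in\mathcal G$. The oracle of [1] also accepts constraints, which we do not need.

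An algorithm is *oracle-efficient* if it uses polynomially many basic operations and oracle calls.

**Definition (Approximate dimension).** Let $\dim_\alpha(\mathcal G)$ be the least $D\ge1$ with the following property. For every $h$ and every finitely supported distribution $\mu$ on $\mathcal X_h$, some subspace of $L_2(\mu)$ of dimension at most $D$ lies within distance $\alpha$ of every $g\in\mathcal G$.

The subspace may depend on $\mu$ and is not given to the learner. Closely related quantities govern kernel learning [16] and statistical query learning [17].

## 4 CALOR: An Oracle-Efficient Algorithm

CALOR (Calibrated Local Optimism for RL) maintains approximate upper bounds on the value of $\pi^\star$. It acts greedily on these bounds and lowers them using the data it collects. Its parameters are
$$\gamma=\frac{\epsilon}{20H},\qquad \eta=\frac{\gamma}{\sqrt M},\qquad T=\Big\lceil\frac{MK}{\gamma}\Big\rceil,\qquad J=\Big\lceil\frac{4MH}{\eta^2}\Big\rceil,\qquad \zeta^2=\frac{\gamma\eta^2}{32KJT^2}.$$

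**Algorithm 1: Main algorithm**

1. For each $h$, let the list $\mathcal L_h$ contain the uniformly random roll-in to level $h$.
2. For each of $J$ epochs:
   - Let $\mu_h$ be the uniform mixture of $\mathcal L_h$, and set $Q_h\equiv1$.
   - For each of $T$ rounds:
     - Set $U_h(x)=\max_aQ_h(x,a)$ and $U_{H+1}=0$. Store the greedy policy $\pi$.
     - For each $h$, define $\nu_h$ as follows. With probability $1-\gamma$, follow $\pi$ through level $h$. Otherwise, roll in with $\mu_h$ and choose $a_h$ uniformly.
     - For each $h$, compute $q_h=\mathrm{Backup}(\nu_h,U_{h+1})$. Then replace each $Q_h$ by $\min(Q_h,q_h)$.
   - For $h<H$, add this epoch's $T$ roll-ins $\nu_h$ to $\mathcal L_{h+1}$.
3. Estimate the value of each stored policy to accuracy $\epsilon/4$, and return the best.

**Details of the value representation.** A *sketch* for a distribution $\mu$ is a map $\psi:\mathcal X\to[-1,1]^n$ such that
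$$\|g^\star-\langle c,\psi\rangle\|_\mu\le\zeta\quad\text{for some $c$ with }\|c\|_1\le R.$$
Lemma 4 builds sketches from unlabeled observations and specifies $n,R\ge1$. This is our only use of $\mathcal G$. The vector $c$ remains unknown.

**Details of the backup.** The subroutine samples transitions $(z,r,x')$ from $\nu$, where $z=(x,a)$. We write $\nu'$ for the law of $x'$ and set $\tau=\zeta^2/(8nR^2)$.

**Algorithm 2: Subroutine $\mathrm{Backup}(\nu,U)$**

1. Compute a sketch $\varphi$ for the law of $x$ and a sketch $\psi$ for $\nu'$.
2. Using a fresh sample from $\nu'$, define the convex set
$$\mathcal C=\Big\{c:\ \|c\|_1\le R,\ \ \hat{\mathbf E}\big[(\langle c,\psi(x')\rangle-U(x'))_+^2\big]\le5\eta^2\Big\}.$$
Let $c(v)\in\mathcal C$ be a deterministically chosen maximizer of $\langle c,v\rangle$, up to additive error $\gamma$.
3. Let $Y=(r,\psi(x'))$, with coordinates $0,\dots,n$. Initialize a predictor $m(z)\equiv0$ of $Y$. The *tests* for the current $m$ are:
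   - **(T1)** $\mathbf 1\{a=\pi(x)\}f(z)$, for $\pi\in\Pi$ and $f\in\{m_0,\dots,m_n,\varphi_1,\dots,\varphi_n\}$;
   - **(T2)** the constant 1, and the coordinates of $c(m_{1:n}(z))/R$.
4. Draw a fresh sample. Search for a test $t$, a coordinate $l$ and a sign $s$ with $s\,\hat{\mathbf E}[t\,(Y_l-m_l)]>2\tau$, using the CSC oracle for (T1). If one is found, replace $m_l$ by $m_l+s\tau t$ and repeat this step. Always clip $m_0$ to $[0,1]$ and the other coordinates to $[-1,1]$.
5. Return $q(z)=m_0(z)+\langle c(m_{1:n}(z)),\,m_{1:n}(z)\rangle+\gamma$.

Step 4 is the boosting procedure used in multicalibration [18]. The tests (T2) are a form of decision calibration [19].

### 4.1 What is new compared to VALOR?

VALOR can return to a hidden state and store a number for it. With stochastic transitions this is impossible. The natural substitute is to regress on estimated future values, but [1] shows that this can amplify errors exponentially.

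Our backup instead predicts the reward and the next *features*. The predictor $m$ may be far from the true conditional mean. Nevertheless, the Bellman residual of $(\pi^\star,g^\star)$ in this model is essentially a linear combination of the tests (T1). Passing those tests therefore makes the model accurate for that one pair.

The future estimate $U$ enters only through $\mathcal C$. If $U$ is optimistic up to error $\eta$, then $\mathcal C$ contains the coefficients of $g^\star$. The output is then optimistic up to error $4\zeta$, which is much smaller than $\eta$. So each backup resets the error instead of multiplying it.

The danger is that each $z$ selects its own element of $\mathcal C$, which might exceed $U$ exactly on the successors of $z$. The bottleneck limits the resulting overestimate to $O(\eta\sqrt M)$. None of these errors involves the sketch size $n$. We can therefore fix the accuracy $\zeta$ first and the dimension afterward, which is essential for kernels.

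### 4.2 Computational and Sample Complexity of CALOR

By *cost* we mean the total number of trajectories, basic operations and oracle calls.

**Theorem 1 (General value classes).** There is an absolute constant $c_0>0$ for which the following holds. Suppose Assumptions 1 and 2 hold and $\mathcal G$ is finite. Let $\epsilon,\delta\in(0,1)$, and suppose the learner is given
$$D\ge\dim_\alpha(\mathcal G),\qquad\text{where }\alpha=\frac{c_0}{\sqrt{\ln(20|\mathcal G|)}}\Big(\frac{\epsilon}{MKH}\Big)^4.$$
With probability at least $1-\delta$, CALOR returns $\hat\pi$ with $V^{\hat\pi}\ge V^\star-\epsilon$. It uses only CSC and LP oracles, and its cost is
$$\mathrm{poly}\big(D,\ M,\ K,\ H,\ 1/\epsilon,\ \log(|\Pi||\mathcal G|/\delta)\big).$$

**Theorem 2 (Linear and kernel value functions).** Suppose Assumptions 1 and 2 hold. Suppose that at each level, $g^\star$ has norm at most $B\ge1$ in the Hilbert space of a given kernel with $k(x,x)\le1$. Then CALOR achieves the same guarantee using only the CSC oracle and kernel evaluations, at cost
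$$\mathrm{poly}\big(B,\ M,\ K,\ H,\ 1/\epsilon,\ \log(|\Pi|/\delta)\big).$$

Theorem 2 needs no eigenvalue decay. If CSC over $\Pi$ takes polynomial time, so does the whole algorithm. The returned policy need not belong to $\Pi$. The polynomials have high degree, and we have not tried to optimize them. Both proofs are in Appendix A.

## 5 The Dependence on Dimension Is Necessary

The next result lets the learner know $\mathcal G$ completely and compute without limit. It therefore covers the LP and least-squares oracles of [1], and any other oracle for $\mathcal G$.

**Theorem 3.** Let $D$ be sufficiently large. Let $f_1,\dots,f_D:\mathcal Y\to\{0,1\}$ be pairwise independent with mean $1/4$ under some distribution. Consider observations $(h,y,t)\in[H]\times\mathcal Y\times[D]$, where $H=\lceil\log_2D\rceil$. Let $\mathcal G$ be any class containing the $[0,1]$-valued functions of the form $(h,y,t)\mapsto b_h+\beta_hf_i(y)$.

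Suppose a learner accesses $\Pi$ only through an exact CSC oracle and uses at most $D^{1/8}$ trajectories and CSC calls. Then there is an instance of the model of [1], together with such an oracle, for which:

- $M=32$, $K=16$ and $\log|\Pi|=O(\log^4D)$;
- $\Pi$ contains an optimal policy and $\mathcal G$ contains the optimal value function;
- with probability at least $1/2$, the learner's policy is more than $1/32$ suboptimal.

The proof uses only $D$ members of $\mathcal G$, and these form a class of dimension at most $D$. So the polynomial dependence on $D$ in Theorem 1 cannot be avoided.

**Proof sketch.** The optimal action is a random function of the tag $t$. Taking it leads to observations with $f_i(y)=1$, for a secret index $i$. For a learner that does not know $\pi^\star$, trajectories look like noise. A classification query exposes $\pi^\star$ only if its costs are correlated with $f_i$, and no query achieves this for many indices at once. All other queries can be answered from a fixed class of decoy policies. The full proof is in Appendix B.

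### 5.1 Consequences for Standard Value Classes

The table gives the optimal cost over worst-case policy classes, up to polynomial factors in $M,K,H,1/\epsilon$ and $\log|\Pi|$. In the last two rows, the value function reads $d$ bits of the observation.

| Value class at each level | Cost |
|---|---|
| Linear or kernel functions of norm $B$ | $B^{O(1)}$ |
| $k$-juntas, depth-$k$ trees or degree-$k$ polynomials, $2\le k\le\sqrt d$ | $d^{\Theta(k)}$ |
| One-hidden-layer ReLU networks with $O(d)$ units | $2^{\Theta(d)}$ |

For the last two upper bounds, apply Theorem 2 to the normalized kernel of Fourier characters. Parseval's identity gives $B\le(d+1)^{k/2}$ and $B\le2^{d/2}$, respectively.

For the lower bounds, take two disjoint blocks of $\lfloor d/2\rfloor$ uniform bits. For each nonempty set $S$ of positions, let $f_S$ indicate that the parity on $S$ is zero in both blocks. These functions are pairwise independent with mean $1/4$. If $|S|\le k/2$, then $f_S$ is a $k$-junta. For every $S$, it is an affine combination of three parities, each computable with $O(d)$ ReLUs.

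## 6 Conclusion

Separate oracles for policies and values suffice under stochastic hidden dynamics when the value class has small approximate dimension. Some restriction of this kind is necessary.

Our bounds do not meet for every class. Theorem 1 measures dimension at an inverse-polynomial scale, while Theorem 3 requires an exactly independent family. Closing this gap is one open problem. Another is whether a low-dimensional policy class can compensate for a high-dimensional value class.

# Appendices

## A Analysis of CALOR

### A.1 Computing Sketches

We use a standard consequence of Rademacher contraction. Let $f$ range over combinations, with $\ell_1$ weight at most $R\ge1$, of $p$ fixed functions bounded by 1. Fix $u$ with $|u|\le1$. Given $n_0$ samples, with probability at least $1-\delta'$ the empirical means of $(f-u)^2$ and $(f-u)_+^2$ are all accurate to
$$O\Big(R^2\sqrt{\ln(2p/\delta')/n_0}\Big).\tag{1}$$
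For a kernel ball of radius $B\ge1$, the bound is $O(B^2\sqrt{\ln(2/\delta')/n_0})$.

For finite $\mathcal G$, put $L=\sqrt{2\ln(20|\mathcal G|)}$. Our parameters satisfy $\zeta^2\ge\gamma^7/(640M^5K^3H)$. We may therefore choose $c_0$ so that $\alpha\le\zeta/(32L)$.

**Lemma 4.** Given samples from $\mu$, one can compute at polynomial cost a map that is a sketch with probability at least $1-\delta'$.

- (a) In Theorem 1, this uses $2n$ LP calls, with $n=O(D\ln(2/\alpha)+\ln(2/\delta'))$ and $R=4L\sqrt n$.
- (b) In Theorem 2, it uses no oracle, with $n=O(B^4\zeta^{-4}\ln(2/\delta'))$ and $R=2B^2/\zeta$.

*Proof.* At level $H+1$ the zero map is a sketch, so assume $h\le H$.

(a) Draw $n_0$ observations, and identify each $g$ with the vector $(g(x_i)/\sqrt{n_0})_i$. Let $\lambda=16\alpha^2$ and $A_0=\lambda I$. For $j=1,\dots,n$, draw $\xi\sim\mathcal N(0,A_{j-1}^{-1})$ and use two LP calls to find $g_j\in\mathcal G$ with
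$$|\langle\xi,g_j\rangle|\ge\max_{g\in\mathcal G}|\langle\xi,g\rangle|-1.$$
Set $A_j=A_{j-1}+g_jg_j^\top$. The output is $\psi=(g_1,\dots,g_n)$.

Call step $j$ *lucky* if
$$|\langle\xi,g^\star\rangle|\ge\tfrac12\|g^\star\|_{A_{j-1}^{-1}}\qquad\text{and}\qquad|\langle\xi,g\rangle|\le L\|g\|_{A_{j-1}^{-1}}\ \text{ for all }g\in\mathcal G.$$
Given the past, these events have probability at least $0.6$ and $0.9$, so the step is lucky with probability at least $1/2$. By Azuma's inequality, at least $0.4n$ steps are lucky with probability at least $1-\delta'/2$.

Suppose this happens and $\|g^\star\|_{A_n^{-1}}>4L$. The latter inequality then holds for every earlier $A_j$ too. Each lucky step has $L\|g_j\|_{A_{j-1}^{-1}}\ge2L-1\ge L$, so it at least doubles the determinant. Hence $\ln\det(A_n/\lambda)>n/4$.

On the other hand, all $g_j$ lie within $\alpha$ of one subspace of dimension at most $D$. The $D$ largest eigenvalues of $\sum_jg_jg_j^\top$ sum to at most $n$, and the others sum to at most $n\alpha^2$. Therefore
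$$\ln\det(A_n/\lambda)\le D\ln\Big(1+\frac{n}{D\lambda}\Big)+\frac n{16}<\frac n4$$
when $n$ is at least a sufficiently large multiple of $D\ln(2/\alpha)$. This contradiction gives $\|g^\star\|_{A_n^{-1}}\le4L$.

The ridge regression identity now yields
$$\min_c\Big\{\big\|g^\star-\textstyle\sum_jc_jg_j\big\|^2+\lambda\|c\|_2^2\Big\}=\lambda\|g^\star\|^2_{A_n^{-1}}\le16L^2\lambda\le\zeta^2/4.$$
The minimizer has $\|c\|_2\le4L$, so $\|c\|_1\le R$. By (1), its population error is at most $\zeta$ for $n_0=O(R^4\zeta^{-4}\ln(2|\mathcal G|/\delta'))$.

(b) Draw $x_1,\dots,x_n$ and let $\psi_i=k(x_i,\cdot)$. Let $f$ minimize $\hat{\mathbf E}(f-g^\star)^2+\lambda\|f\|_k^2$, where $\lambda=\zeta^2/(2B^2)$. Comparison with $g^\star$ gives $\|f\|_k\le B$ and $\hat{\mathbf E}(f-g^\star)^2\le\zeta^2/2$. Stationarity gives $f=\langle c,\psi\rangle$ with $c_i=(g^\star-f)(x_i)/(n\lambda)$. Thus $\|c\|_1\le\zeta/\lambda=R$, and the kernel version of (1) gives $\|f-g^\star\|_\mu\le\zeta$. ∎

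### A.2 Concentration Results and Bound on Oracle Calls

Let $\mathcal E$ be the event that the final value estimates are accurate to $\epsilon/4$ and that, in every call to Backup:

- both maps in Step 1 are sketches;
- the empirical mean in Step 2 is accurate to $\eta^2$ for all $\|c\|_1\le R$;
- in each pass of Step 4, all empirical test correlations are accurate to $\tau$.

We stop Step 4 if it exceeds $(n+1)/\tau^2$ updates.

**Lemma 5.** With polynomial sample sizes, $\mathbf P(\mathcal E)\ge1-\delta$, and the cost is as stated in Theorems 1 and 2. On $\mathcal E$, each final predictor satisfies
$$\big|\mathbf E_\nu[t(z)(Y_l-m_l(z))]\big|\le4\tau\qquad\text{for all its tests $t$ and all }l.\tag{2}$$

*Proof.* There are $JTH$ calls. The first two conditions follow from Lemma 4 and (1). In each pass, the tests are fixed before the sample is drawn. Hoeffding's inequality and a union bound over $O(n^2|\Pi|)$ correlations give the third condition. Hoeffding's inequality also handles the final estimates.

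For fixed $f$, $l$ and $s$, the search over $\pi$ in (T1) is a CSC problem. The logged action has cost $-sf(z)(Y_l-m_l(z))$, and the other actions have cost zero. So a pass takes $O(n^2)$ calls, which we make with accuracy $\tau$.

On $\mathcal E$, every update has true signed correlation greater than $\tau$. It therefore lowers $\mathbf E\|Y-m\|^2$ by at least $2\tau^2-\tau^2$, and clipping cannot increase this quantity. Its initial value is at most $n+1$, so the cap is never exceeded. When no test is found, all empirical correlations are at most $3\tau$ in absolute value. This proves (2).

The set $\mathcal C$ is explicit, convex and bounded. Since $U\ge0$, it contains the $\ell_1$ ball of radius $\eta$. The ellipsoid method therefore computes $c(v)$ in polynomial time. Evaluating $q$ replays polynomially many updates. It needs $U$ only on the stored sample of Step 2, so evaluation does not recurse across levels. ∎

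### A.3 Optimistic Backups

**Lemma 6.** On $\mathcal E$, every call $\mathrm{Backup}(\nu,U)$ returns $q\ge0$ with the following properties.

- (i) $\mathbf E_\nu[q(z)-r-U(x')]\le5\gamma$.
- (ii) If $\|(g^\star-U)_+\|_{\nu'}\le\eta$, then $\mathbf E_\nu\big[\mathbf 1\{a=\pi^\star(x)\}\,(g^\star(x)-q(z))_+^2\big]\le16\zeta^2$.

*Proof.* By construction,
$$q(z)\ge m_0(z)+\max_{c\in\mathcal C}\langle c,m_{1:n}(z)\rangle.\tag{3}$$
Since $0\in\mathcal C$, we have $q\ge0$.

(i) Write $c_z=c(m_{1:n}(z))$ and $F(z,x')=(\langle c_z,\psi(x')\rangle-U(x'))_+$. Applying (2) to the tests (T2) gives
$$\mathbf E_\nu[q-r-U(x')]\le\gamma+4\tau(1+nR)+\mathbf E_\nu F\le2\gamma+\mathbf E_\nu F.$$
Each $c_z$ belongs to $\mathcal C$, so $\sum_{x'}\nu'(x')F(z,x')^2\le6\eta^2$ for every $z$.

Let $P(x'\mid z)$ be the conditional law under $\nu$. It is an average of laws conditioned on histories, so it is at most $\rho(x')$, where $\rho$ is the next level's bound. (For the dummy level take $\rho=1$.) Summing over the support of $\nu'$, we get
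$$\sum_{z,x'}\frac{\nu(z)P(x'\mid z)^2}{\nu'(x')}\le\sum_{x'}\rho(x')\sum_z\frac{\nu(z)P(x'\mid z)}{\nu'(x')}\le M.$$
Cauchy–Schwarz now gives $\mathbf E_\nu F\le\sqrt{6M\eta^2}\le3\gamma$.

(ii) Let $b$ and $c^\star$ be the coefficient vectors for $g^\star$ in the sketches $\varphi$ and $\psi$. Then
$$\|(\langle c^\star,\psi\rangle-U)_+\|_{\nu'}\le\eta+\zeta\le2\eta,$$
so $c^\star\in\mathcal C$. By (3), $q\ge\tilde q:=m_0+\langle c^\star,m_{1:n}\rangle$. Define
$$e(z)=\mathbf 1\{a=\pi^\star(x)\}\,\big(\tilde q(z)-\langle b,\varphi(x)\rangle\big).$$
This is a combination of tests (T1) with $\ell_1$ weight at most $3R$. We expand
$$\begin{aligned}\|e\|_\nu^2={}&\mathbf E\big[e\,(\tilde q(z)-r-\langle c^\star,\psi(x')\rangle)\big]+\mathbf E\big[e\,(r+g^\star(x')-g^\star(x))\big]\\&+\mathbf E\big[e\,(\langle c^\star,\psi(x')\rangle-g^\star(x'))\big]+\mathbf E\big[e\,(g^\star(x)-\langle b,\varphi(x)\rangle)\big].\end{aligned}$$
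By (2), the first term is at most $3R\cdot2R\cdot4\tau\le3\zeta^2$. The second vanishes by Assumption 2, because $e$ is supported on $a=\pi^\star(x)$. Each of the last two is at most $\zeta\|e\|_\nu$.

Thus $\|e\|_\nu^2\le3\zeta^2+2\zeta\|e\|_\nu$, which gives $\|e\|_\nu\le3\zeta$. Finally,
$$\mathbf 1\{a=\pi^\star(x)\}(g^\star-q)_+\le|e|+|g^\star-\langle b,\varphi\rangle|,$$
and the right side has norm at most $4\zeta$. ∎

### A.4 Meta-Algorithm Analysis

At the start of an epoch, put $\sigma_h=|\mathcal L_h|\,\mu_h$, and call $x\in\mathcal X_h$ *new* if $\sigma_h(x)<\rho_h(x)$. The epoch is *quiet* if each of its distributions $\nu_h'$, for $h<H$, gives mass at most $\eta^2/2$ to new observations. The next lemma is a coverability potential argument, as in [20].

**Lemma 7.** Some epoch is quiet.

*Proof.* The potential $\sum_h\sum_x\min(\sigma_h(x),2\rho_h(x))$ never decreases and is at most $2MH$. On a new observation, $\sigma_{h+1}+\nu_h'\le2\rho_{h+1}$. So an epoch that is not quiet raises the potential by more than $\eta^2/2$. This cannot happen $J$ times. ∎

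**Lemma 8.** On $\mathcal E$, every round of a quiet epoch satisfies
$$\mathbf E_{\mu_h}(g^\star-U_h)_+^2\le\frac{\eta^2}{2JT}\qquad\text{for all }h.\tag{4}$$

*Proof.* We use induction over rounds. Suppose all earlier calls in this epoch met the hypothesis of Lemma 6(ii). Each earlier $\nu_h$ gives weight $\gamma$ to $\mu_h$ followed by a uniform action. So each earlier output satisfies
$$\mathbf E_{\mu_h}\big(g^\star(x)-q_h(x,\pi^\star(x))\big)_+^2\le16K\zeta^2/\gamma.$$
Now $U_h(x)$ is at least the minimum of 1 and these values $q_h(x,\pi^\star(x))$. Summing over at most $T$ outputs bounds the left side of (4) by $16KT\zeta^2/\gamma=\eta^2/(2JT)$.

It remains to check the hypothesis for the current calls. For $h=H$ it is trivial. For $h<H$, observations that are not new satisfy $\nu_h'\le\rho_{h+1}\le\sigma_{h+1}\le JT\mu_{h+1}$. The epoch is quiet and $(g^\star-U_{h+1})_+\le1$, so
$$\mathbf E_{\nu_h'}(g^\star-U_{h+1})_+^2\le JT\cdot\frac{\eta^2}{2JT}+\frac{\eta^2}2=\eta^2.\qquad∎$$

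### A.5 Proof of Theorems 1 and 2

Lemma 5 bounds the cost. For correctness, assume $\mathcal E$ and consider a quiet epoch. Since $\mu_1$ is the law of $x_1$, Lemma 8 gives $\mathbf E\,U_1(x_1)\ge V^\star-\eta$ in every round.

We have $q_h-r_h-U_{h+1}\ge-2$ pointwise. So Lemma 6(i) implies, for the round's greedy policy $\pi$,
$$\mathbf E^\pi[q_h(x_h,a_h)-r_h-U_{h+1}(x_{h+1})]\le\frac{7\gamma}{1-\gamma}\le8\gamma.$$
Under $\pi$ we have $U_h(x_h)=Q_h(x_h,a_h)$. Telescoping gives
$$\mathbf E\,U_1(x_1)-V^\pi\le8\gamma H+\sum_h\sum_{x,a}\rho_h(x)\,(Q_h-q_h)_+(x,a).$$

The last term is exactly this round's decrease in $\sum_{h,x,a}\rho_h(x)Q_h(x,a)$, as in analyses of real-time dynamic programming [21]. This quantity starts at most $MKH$ and stays nonnegative. In some round it therefore decreases by at most $MKH/T\le\gamma H$. The policy of that round satisfies
$$V^\pi\ge V^\star-\eta-9\gamma H\ge V^\star-\epsilon/2.$$
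The final selection loses at most another $\epsilon/2$. ∎

## B Proof of Theorem 3

Let $\mu$ be the distribution under which the $f_i$ are pairwise independent. Put $\tilde f_i=f_i-1/4$ and $N=\lfloor D^{1/8}\rfloor$. All asymptotics are as $D\to\infty$.

### B.1 MDP Structure

The actions are $\mathbb Z_{16}$. Call a pair $(h,t)$ a *cell*, and call a map from cells to actions a *table*. An instance is specified by an index $i\in[D]$ and a table $\pi^\star$. An action $a$ matters only through its *offset* $o=a-\pi^\star(h,t)$, which determines two numbers:

| Offset $o$ | $0$ | $1,\dots,6$ | $7,\dots,15$ |
|---|---|---|---|
| $p_o$ | $1$ | $1/2$ | $0$ |
| $w_o$ | $1$ | $-1/3$ | $1/9$ |

They satisfy
$$\textstyle\sum_op_o=4,\qquad\sum_ow_o=0,\qquad\sum_ow_op_o=0.\tag{5}$$

Let $\beta_h=\frac18(2/3)^{h-1}$. Geometrically shrinking signals also drive the error amplification examples in [1, 23]. An episode proceeds as follows.

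- Tags are independent and uniform, and $y_1\sim\mu$.
- At level $h<H$, the reward is $\beta_h(1+\sigma)$, where $\sigma\in\{\pm1\}$ has mean $w_o\tilde f_i(y)$. Independently, we draw $b\sim\mathrm{Ber}(p_o)$ and then $y'\sim\mu(\cdot\mid f_i=b)$.
- At level $H$, the reward is $1/4$ with probability $4\beta_Hf_i(y)$, and zero otherwise.

The total reward is at most 1. The pair $(f_i(y),\pi^\star(h,t))$ is a hidden state in the sense of [1], and it takes at most 32 values.

**Lemma 9.** The policy $\pi^\star$ is optimal at every observation. Moreover, $g^\star(h,y,t)=b_h+\beta_hf_i(y)$ for constants $b_h$ that do not depend on the instance. The value $V_0$ of uniformly random actions satisfies $V_0\le V^\star-1/16$.

*Proof.* The first two claims hold at level $H$. If they hold at level $h+1$, then
$$Q^\star(x,a)=\beta_h+b_{h+1}+\beta_h\big(w_o\tilde f_i(y)+\tfrac23p_o\big).$$
The advantage of offset 0 over the other two types is $\beta_h(\frac43\tilde f_i+\frac13)$ and $\beta_h(\frac89\tilde f_i+\frac23)$, respectively. Both are nonnegative because $\tilde f_i\ge-1/4$. This completes the induction. By (5), a uniform first action already loses $\frac34\beta_2=\frac1{16}$ in expectation. ∎

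### B.2 The Decoy Policies

Identify a table with its one-hot vector, so that every CSC objective is linear in the table. A *randomized table* assigns an action distribution to each cell. Let $u$ be the uniform one.

**Lemma 10.** For every $L\ge1$, there is a class $\Pi_0$ of tables with $\log|\Pi_0|=O(L^2\log D)$ whose convex hull contains every randomized table $v$ with $\|v-u\|_2\le L$.

*Proof.* Let $\mathcal F$ be a four-wise independent uniform family of tables of size $D^{O(1)}$. Cubic polynomials over a field of characteristic two provide one. Order the cells. Let $\Pi_0$ consist of the tables formed by cutting the cells into at most $2(32L)^2+1$ intervals and using a member of $\mathcal F$ on each.

Fix an interval and a vector $c$ supported on it whose entries sum to zero in each cell. For uniform $\pi\in\mathcal F$, the variable $X=\langle c,\pi\rangle$ satisfies
$$\mathbf EX=0,\qquad\mathbf EX^2=\|c\|_2^2/16,\qquad\mathbf EX^4\le16(\mathbf EX^2)^2.$$
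Hölder's inequality gives $\max X\ge\frac12\mathbf E|X|\ge\|c\|_2/32$. By the separating hyperplane theorem, the convex hull of $\mathcal F$ on this interval contains every randomized table within $1/32$ of $u$. On a single cell, it contains every action distribution.

Now scan the cells. Extend the current interval while the norm of $v-u$ on it is at most $1/32$. When the next cell would violate this, close the interval and make that cell a singleton. This happens at most $(32L)^2$ times. Choosing the mixtures independently on the resulting intervals represents $v$. ∎

### B.3 Limits of a Single Query

The next lemma uses a maximum-entropy argument of the kind in [22].

**Lemma 11.** Let $F=(F_1,\dots,F_D)$ be a random vector in $[-1,1]^D$ with $\mathbf E F_iF_j=0$ for $i\ne j$. Let $F^1,\dots,F^N$ be independent copies. With probability $1-O(D^{-3/8}\log D)$, every distribution $p$ on $[D]$ with $\|p\|_\infty\le N^2/D$ satisfies
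$$\sum_{e=1}^N\langle p,F^e\rangle^2=O(\log^2D).$$

*Proof.* Fix $\theta\in[N^{-1/2},1]$ and put $s=\lceil16\ln N/\theta^2\rceil$. Consider a set $A\subseteq[N]$ with signs $(\varepsilon_e)_{e\in A}$. When the constraints are feasible, let $q_A$ be the distribution minimizing relative entropy to uniform subject to
$$\|q\|_\infty\le N^2/D,\qquad\varepsilon_e\langle q,F^e\rangle\ge\theta\ \text{ for }e\in A.$$

For $e\notin A$, the vector $F^e$ is independent of $q_A$. By orthogonality and Markov's inequality,
$$\mathbf P\big(|\langle q_A,F^e\rangle|\ge\theta/2\ \big|\ q_A\big)\le4\|q_A\|_2^2/\theta^2\le4N^3/D.$$
These events are conditionally independent, and there are at most $(3N)^s$ signed sets of size at most $s$. So, except with probability $(12N^5/D)^s\le12D^{-3/8}$, every such set has fewer than $s$ outside indices with $|\langle q_A,F^e\rangle|\ge\theta/2$. Assume this holds.

Given $p$, let $\Lambda=\{e:|\langle p,F^e\rangle|\ge\theta\}$, with the corresponding signs. Starting from $A=\emptyset$, repeatedly add some $e\in\Lambda$ with $\varepsilon_e\langle q_A,F^e\rangle<\theta/2$. The constraints stay feasible because $p$ satisfies them.

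Each addition moves $q_A$ by at least $\theta/2$ in $\ell_1$. By the Pythagorean inequality for relative entropy and Pinsker's inequality, it raises the objective by at least $\theta^2/8$. The objective never exceeds $2\ln N$, so the process stops with $|A|\le s$. At that point every $e\in\Lambda$ has $|\langle q_A,F^e\rangle|\ge\theta/2$. Hence $|\Lambda|\le2s$.

Apply this to each dyadic $\theta\in[N^{-1/2},1]$. Each of the $O(\log N)$ scales contributes $O(\log N)$ to the sum. Terms below the smallest scale contribute at most 4 in total. ∎

### B.4 Completing the Proof

Draw $i$ and $\pi^\star$ uniformly. Let $\Pi=\Pi_0\cup\{\pi^\star\}$, where $\Pi_0$ comes from Lemma 10 with $L=C\log^{3/2}D$ for a large constant $C$. The oracle returns an exact minimizer, breaking ties by a fixed order that lists $\Pi_0$ first. Fix the learner's coins, and pad its run to exactly $N$ complete episodes.

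**An ideal experiment.** Make three changes: tags at each level are drawn without replacement, the last reward is always zero, and the oracle optimizes over $\Pi_0$ only. Repeated tags and nonzero last rewards have total probability at most $HN^2/D+4N\beta_H=o(1)$. Apart from these, the real and ideal runs can be coupled to agree unless $\pi^\star$ strictly beats all of $\Pi_0$ on some query of the ideal run.

In the ideal run every visited cell is fresh, so its offset is uniform given the past. Write $\omega=(y,\sigma,y')$ for the data of a step at level $h<H$, and put $\lambda_o=\frac{16}3(p_o-\frac14)$. Given the past, the probability of $(o,\sigma,y')$ is $\frac12\mu(y')P_i(o\mid\omega)$, where
$$P_i(o\mid\omega)=\tfrac1{16}\big(1+w_o\sigma\tilde f_i(y)\big)\big(1+\lambda_o\tilde f_i(y')\big).$$
By (5), $\sum_oP_i(o\mid\omega)=1$. Let $W$ consist of all tags, signs and $y$'s. The factorization above shows the following.

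- The $y$'s are independent draws from $\mu$, the signs are independent and uniform, and $W$ is independent of $i$.
- Given $W$, all actions, all queries and the output policy are fixed.
- Given $(W,i)$, the entries of $\pi^\star$ are independent. A visited cell below level $H$ has offset law $P_i(\cdot\mid\omega)$, and every other entry is uniform.

Fix $h$ and $o$. By pairwise independence, the functions $F_i=P_i(o\mid\omega)-\frac1{16}$ satisfy $\mathbf EF_iF_j=0$ for $i\ne j$. So with probability $1-o(1)$, the conclusion of Lemma 11 holds for all of the at most $16H$ pairs $(h,o)$. Condition on such a $W$.

**The oracle does not reveal $\pi^\star$.** Fix a query, and let $E$ be the event that $\pi^\star$ strictly beats all of $\Pi_0$ on it. Suppose $\mathbf P(E)\ge N^{-2}$. Then $v=\mathbf E[\pi^\star\mid E]$ also strictly beats all of $\Pi_0$, so $v$ lies outside its convex hull.

Put $\bar\pi_i=\mathbf E[\pi^\star\mid i]$ and write
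$$v-u=\mathbf E[\pi^\star-\bar\pi_i\mid E]+\mathbf E[\bar\pi_i-u\mid E].$$
For any unit vector $c$, conditional independence and Hoeffding's lemma show that $\langle c,\pi^\star-\bar\pi_i\rangle$ is 1-sub-Gaussian. Its mean given $E$ is therefore at most $\sqrt{2\ln(1/\mathbf P(E))}$. So the first term has norm at most $2\sqrt{\ln N}$.

The law $p$ of $i$ given $E$ satisfies $\|p\|_\infty\le N^2/D$. The nonzero entries of the second term are among the numbers $\langle p,F^e\rangle$, as $h$, $o$ and the episode $e$ vary. By Lemma 11, its squared norm is $O(H\log^2D)$.

Thus $\|v-u\|_2\le L$, contradicting Lemma 10. We conclude that $\mathbf P(E)<N^{-2}$. A union bound over the $N$ queries shows that the real and ideal runs agree with probability $1-o(1)$.

**The output is suboptimal.** Let $\hat\pi$ be the output of the ideal run. Changing one entry of $\pi^\star$ changes $V^{\hat\pi}$ by at most $1/D$, the probability of meeting that cell. Resampling all visited entries uniformly therefore changes it by at most $HN/D$.

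After resampling, the table is uniform and independent of $(\hat\pi,i)$. The value then has mean $V_0$, and its variance is at most $H/D$ by the Efron–Stein inequality. By Lemma 9, with probability $1-o(1)$,
$$V^{\hat\pi}\le V_0+o(1)<V^\star-1/32.$$
Averaging over the learner's coins and over $(i,\pi^\star)$ gives a fixed instance on which the learner fails with probability at least $1/2$. ∎
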